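\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HICM}{\operatorname{HICM}}
\newcommand{\CI}{\operatorname{CI}}
\newcommand{\CS}{\operatorname{CS}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hp}{Assumption}

\title{\bf Causal and identification-robust inference\\
with a nonparametric first stage:\\ a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of identification-robust inference with a nonparametric
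first stage survives when treatment effects may be heterogeneous. The treatment
is binary, the outcome is bounded, monotonicity holds, and the $d$ instruments
have a density on the unit cube that is bounded above and below. The first stage
and the marginal treatment effect have known H\"older smoothness $s>0$ and
$t\in[0,1]$, with known bounds. We only ask that a confidence set intersect the
range of the marginal treatment effects. At reference designs with a binary
outcome, a constant marginal effect, and a smooth first stage, we find the
optimal order of its length, from no identification to strong identification.
One interval for a local average treatment effect, valid in finite samples,
attains this order throughout. The order available in the linear IV model is
retained at all strengths if and only if $4st\ge d$. If $4st<d$, no valid test
can sign the effect at these designs unless the concentration parameter grows
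at least like $n^{(d-4st)/(4s+d)}$, even when the true first stage is linear.
With no bound on first-stage smoothness, valid confidence sets cannot shrink
even at a small fixed strength.
\end{abstract}

\section{Introduction}

We consider a random sample on an outcome $y$, a binary treatment $D$, and $d$
continuously distributed instruments $Z$. Applied work usually analyzes such
data with the linear model
\begin{equation}\label{eq:linear}
y_i=a+\beta D_i+u_i,\qquad \E(u_i|Z_i)=0,\qquad i=1,\dots,n,
\end{equation}
and interprets the findings through the selection model
\begin{equation}\label{eq:selection}
y_i=y_i(D_i),\qquad D_i=\ind\{U_i\le\Pi(Z_i)\}.
\end{equation}
Here $U$ is uniform on $[0,1]$, $(U,y(0),y(1))$ is independent of $Z$, and the
first stage $\Pi(\cdot)$ is unknown. Model \eqref{eq:selection} expresses the
assumptions of Imbens and Angrist (1994), see Vytlacil (2002). It implies
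\eqref{eq:linear} when the marginal treatment effect (MTE)
$m(u)=\E[y(1)-y(0)|U=u]$ is constant. For the linear model, there is a large
body of tests that keep their size however weak the instruments are, see
Anderson and Rubin (1949), Staiger and Stock (1997), Moreira (2003), and the
survey of Andrews, Stock, and Sun (2019).

Most of these tests draw their power from a linear first stage. Antoine and
Lavergne (2023, 2026) remove this dependence with the Integrated Conditional
Moment (ICM) principle of Bierens (1982). Their ICM test, and its pivotal
heteroskedastic version HICM, have power as soon as the first stage is a large
multiple of $n^{-1/2}$, whatever its fixed shape. In the linear model, then,
ignorance of the first stage costs nothing in rates. In the selection model,
however, $\Pi$ has a second role: it tells which of two instrument values
encourages treatment. A researcher who does not know $\Pi$ does not know who
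the compliers are. The question is whether one can remain agnostic on the
first stage, allow for weak instruments, and still reach a causal conclusion.

We answer this question at the level of rates. We assume a bounded outcome and
an instrument density on $[0,1]^d$ that is bounded above and below. We let $\Pi$
be H\"older of order $s$, and $m$ be H\"older of order $t\in[0,1]$ with constant
$M$, all orders and bounds being known. The case $M=0$ is the linear model,
while $t=0$ allows any bounded MTE. We call a confidence set \emph{causal} if it
intersects the range of the MTE with probability at least $1-\alpha$ throughout
this model. We evaluate its length at reference designs where the outcome is
binary, the linear model is in fact correct, and $\Pi=1/2+rC$ for a smooth shape
$C$ and a strength $r$. Our main result is that the optimal length is of order
$\min\{1,\rho_n(r)\}$, where
\begin{equation}\label{eq:rate}
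\rho_n(r)=\frac{1}{r\sqrt n}+\frac{M}{n\,r\,(r\vee h)^{1-t+d/(2s)}},
\qquad h=n^{-2s/(4s+d)}.
\end{equation}
The lower bound applies even to a procedure tailored to the reference design.
The upper bound is attained by a single interval that uses neither $r$ nor $C$
and covers a local average treatment effect (LATE) in finite samples.

The first term of \eqref{eq:rate} is the familiar one. The second is the price
of a causal interpretation. For fixed $M>0$, it produces a dichotomy. If
$4st\ge d$, it never exceeds the order of the first term. If the inequality is
strict, we also show that a valid HICM test becomes a valid test on an MTE after
a correction that vanishes under weak identification. If $4st<d$, the
concentration parameter $nr^2$ must grow polynomially before any valid test can
sign the effect. Below that threshold, a reference design with a positive effect
cannot be told apart from models in which nobody gains from treatment. When the
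MTE is only bounded, this happens for every $s$ and $d$. With one instrument
and a Lipschitz first stage, for instance, $nr^2$ must be at least of order
$n^{1/5}$. None of this contradicts the results of Antoine and Lavergne, which
maintain \eqref{eq:linear}.

Our work relates to the literature on the causal content of IV estimands.
Heckman, Urzua, and Vytlacil (2006) show that an instrument other than the
propensity score can weight some marginal effects negatively. See also Koles\'ar
(2013) and Blandhol et al.\ (2022), and, for learned instruments, Chen, Chen, and
Lewis (2020) and Yu (2026). These results concern given estimands, while our
lower bound concerns all procedures and all convex averages of effects. Weak
instruments are combined with heterogeneous effects by Evdokimov and Koles\'ar
(2018) for many instruments, by Vestre (2026) and Ding and Yap (2026) for the
two-stage least squares estimand, and by Ren (2026) for a parametric MTE with a
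discrete instrument. They start from a given list of instruments. Closest in
spirit is Zhu (2021), who finds a phase transition for learning the sign of the
LATE with a binary instrument and a postulated bound on the share of defiers.
In our model monotonicity holds exactly. Defiers appear only because instrument
values have to be pooled, and the data determine how far their share can be
bounded. We know of no earlier counterpart to \eqref{eq:rate} or to the
threshold $4st=d$.

Several of our tools have a long history. The quantity $h$ is the minimax rate
of nonparametric testing, see Ingster and Suslina (2003) and Guerre and Lavergne
(2002), and thresholds at $s=d/4$ are known for quadratic functionals, see
Bickel and Ritov (1988) and Robins et al.\ (2009). Undetectable perturbations
underlie the impossibility results of Low (1997), Barber (2020), and Shah and
Peters (2020). Our interval combines the confidence balls of Robins and van der
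Vaart (2006), the complier--defier decomposition of Angrist, Imbens, and Rubin
(1996), and a bias-aware Anderson--Rubin construction as in Noack and Rothe
(2024).

Section \ref{sec:frame} sets out the framework and the two procedures. Section
\ref{sec:asy} states our results on validity, length, and power. Section
\ref{sec:concl} concludes, and the proofs follow the references.

\section{Framework}\label{sec:frame}

Potential outcomes lie in $[0,1]$ and there are no control variables. Model
\eqref{eq:selection} has the reduced form
\begin{equation}\label{eq:rf}
\E(D|Z)=\Pi(Z),\qquad \E(y|Z)=\E\,y(0)+G(\Pi(Z)),\qquad G(x)=\int_0^x m(u)\,du,
\end{equation}
see Heckman and Vytlacil (2005). We fix a version of $m$ with values in
$[-1,1]$. We write $f$ for the density of $Z$ and $\|\cdot\|_q$ for the Lebesgue
norms on $[0,1]^d$. Distances in $\mathbb R^d$ are in the maximum norm. For
$s>0$, let $|g|_s$ be the smallest constant with which all partial derivatives
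of $g$ of order $\lceil s\rceil-1$ are H\"older with exponent
$s-\lceil s\rceil+1$. The researcher specifies $\Lambda\ge1$, $s>0$, $L>0$,
$t\in[0,1]$, and $M\in[0,2]$ such that
\[
\Lambda^{-1}\le f\le\Lambda,\qquad |\Pi|_s\le L,\qquad
|m(u)-m(u')|\le M|u-u'|^t\quad\text{for }u\ne u'.
\]
The choice $(t,M)=(0,2)$ places no restriction on effects. Nothing bounds the
variation of $\Pi$ from below.

\subsection{Causal confidence sets}

A possibly randomized confidence set $\CS$ is \emph{causal at level $\alpha$}
over a class of models if, for every $P$ in the class,
\begin{equation}\label{eq:causal}
P\big[\CS\cap[\inf m,\sup m]\ne\emptyset\big]\ge1-\alpha .
\end{equation}
This is a minimal demand. Any valid confidence set for a LATE, for the average
treatment effect, for the MTE at a point, or for another convex average of the
MTE satisfies it, even if the weights depend on the data.

The following informal argument shows why \eqref{eq:causal} is costly. Let $G$
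be decreasing and nonlinear, and let $\Pi$ oscillate rapidly around $1/2+rC(z)$
with an amplitude that varies slowly in $z$. The local average of $\Pi$ does not
depend on the amplitude, but that of $G(\Pi)$ does. A suitable amplitude places
the local averages of $(D,y)$ on an \emph{increasing} straight line. If the
oscillation goes undetected, the data look like a correctly specified linear
model with a positive slope.

Oscillations of height $x$ need a width of order $x^{1/s}$. They escape
detection if their mean square is below the order $n^{-1}x^{-d/(2s)}$, and they
move the mean outcome by $Mx^{t-1}$ times their mean square. To upset the ranking
of instrument values, their height must be at least of order $r$. Since the mean
square cannot exceed $x^2$, the most damaging height is of order $r\vee h$.
Dividing the resulting shift by $r$ gives the second term of \eqref{eq:rate}.

\subsection{An interval for a local average treatment effect}\label{sec:ci}

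We learn two regions of the instrument space with high and low treatment rates,
bound the share of defiers in the comparison of these regions, and widen an
Anderson--Rubin interval accordingly. Let $I_1,I_2,I_3$ be disjoint subsamples
of size $n_0=\lfloor n/3\rfloor$.

Let $k=\max\{\lceil s\rceil,d\}$. Let $\cV_j$ be the space of functions that are
polynomials of total degree less than $k$ on each dyadic cube of side $2^{-j}$.
Denote its dimension by $J_j$, and the kernel of the orthogonal projection on
$\cV_j$ in $L^2(dz)$ by $\cK_j(z,z')$. Let $c_k$ be the largest ratio
$\|q\|_\infty/\|q\|_2$ over nonzero $q\in\cV_0$, and set
$L_1=(1+c_k\Lambda)\exp(d)L$. Finally, let
$w(z)=\int\exp(\mathrm{i}\xi'z)\,d\mu(\xi)$ be an ICM weight function.

\medskip\noindent\emph{Step 1: strength.} With $\bar D$ the mean of $D$ on
$I_1$, compute the first-stage ICM criterion
\[
\widehat r^{\,2}=n_0^{-2}\sum_{i,l\in I_1}(D_i-\bar D)(D_l-\bar D)\,w(Z_i-Z_l).
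\]
Let $j_0$ be the smallest $j\ge0$ such that $2^{jd}\ge(n\widehat r^{\,2})^{1/3}$.

\medskip\noindent\emph{Step 2: regions.} Let $\widehat\Pi$ be the least squares
fit of $D$ in $\cV_{j_0}$ on $I_2$. If the fit is not unique, or if
$\|\widehat\Pi-1/2\|_\infty>1$, replace it by $1/2$. Define
\[
u_0=\int\widehat\Pi(z)\,dz,\qquad \tau=\|\widehat\Pi-u_0\|_1/8,\qquad
\cA_\pm=\{z:\pm(\widehat\Pi(z)-u_0)\ge2\tau\}.
\]
If $\tau=0$, report $[-1,1]$. Otherwise, let $v$ be the smaller of the volumes of
$\cA_+$ and $\cA_-$. The positive and negative parts of $\widehat\Pi-u_0$ each
integrate to $4\tau$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:volume}
v\ge4\tau^2/\|\widehat\Pi-u_0\|_2^2>0 .
\end{equation}

\medskip\noindent\emph{Step 3: defiers.} For $g\in\cV_j$ and $\delta\in(0,1)$,
let
\begin{align*}
\widehat T(g,j)&=\frac1{n_0(n_0-1)}\sum_{i\ne l\in I_3}
(D_i-g(Z_i))(D_l-g(Z_l))\,\cK_j(Z_i,Z_l),\\
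\widehat E(g,j,\delta)&=2\Lambda\max\{\widehat T(g,j),0\}
+\frac{32\Lambda^2\sqrt{J_j}}{\delta n_0}.
\end{align*}
Let $j_1$ be the smallest $j\ge j_0$ such that $L_12^{-js}\le\tau\vee h$, and set
\begin{gather*}
\widehat R=\frac{\Lambda}{v}\,\widehat E(\widehat\Pi,j_1,\alpha/2),\qquad
\widehat S=\frac{\Lambda}{\sqrt v}\|\widehat\Pi-u_0\|_2+\widehat R^{1/2}+2(\tau\vee h),\\
\widehat B=4M\widehat S^{1+t}\times
\begin{cases}\min\{1,\widehat R/\tau^2\}&\text{if }\tau\ge h,\\
1&\text{if }\tau<h.\end{cases}
\end{gather*}
No approximation error enters $\widehat R$. When $\tau\ge h$, the part of $\Pi$
that $\cV_{j_1}$ misses is too small to bridge the gap between the two regions.
This is what delivers the optimal rate.

\medskip\noindent\emph{Step 4: inversion.} Let $n_\pm$ be the number of
observations of $I_3$ in $\cA_\pm$. If one of them is zero, report $[-1,1]$.
Otherwise, let $\widehat\delta_y$ and $\widehat\delta_D$ be the differences
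between the means of $y$ and of $D$ over these two groups, and report
\[
\CI=\big\{b\in[-1,1]:|\widehat\delta_y-b\,\widehat\delta_D|\le\widehat q+\widehat B\big\},
\qquad \widehat q^{\,2}=2\log(4/\alpha)\Big(\frac1{n_+}+\frac1{n_-}\Big).
\]

To define the target, treat the regions as fixed. Draw $Z_+$ and $Z_-$ from the
laws of $Z$ given $\cA_+$ and given $\cA_-$, independently of each other and of
$(U,y(0),y(1))$. Then
\begin{equation}\label{eq:theta}
\theta=\E\big[y(1)-y(0)\,\big|\,\Pi(Z_-)<U\le\Pi(Z_+)\big]
\end{equation}
is the average effect on those whom a move from $\cA_-$ to $\cA_+$ brings into
treatment. If $\E\Pi(Z_+)<\E\Pi(Z_-)$, we exchange the two labels in
\eqref{eq:theta}. If $\tau=0$, or if the conditioning event is then null, we set
$\theta=\int_0^1m$. In all cases $\theta$ is a convex average of the MTE, with
weights that depend on the sample through $I_1$ and $I_2$ only.

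\subsection{A corrected HICM test}

Given weights $\lambda_i(b)\in(0,\bar\lambda]$, which may depend on the data, let
\[
\HICM(b)=\min_a\ \frac1n\sum_{i,l=1}^n\lambda_i(b)\lambda_l(b)
(y_i-a-bD_i)(y_l-a-bD_l)\,w(Z_i-Z_l).
\]
When $\lambda_i^{-2}(b)$ estimates $\Var(y-bD|Z_i)$, this is the statistic of
Antoine and Lavergne (2026), with the intercept minimized out as in their
subvector test. Denote their simulated critical value by $c_{1-\alpha}(Z)$.

Let $\bar g$ be the mean of $D$ on $I_2$, let $j_2$ be the smallest $j\ge0$ with
$L_12^{-js}\le h$, and define
\begin{gather*}
\widehat\Gamma=\bar\lambda M\sqrt n\,\log n\,
\big[\widehat E(\bar g,j_2,1/\log n)^{1/2}+h\big]^{1+t},\\
\CS_H=\big\{b:\HICM(b)^{1/2}\le c_{1-\alpha}(Z)^{1/2}+\widehat\Gamma\big\}.
\end{gather*}
The correction does not involve $b$, so the critical value is still computed
only once.

\section{Validity and asymptotics}\label{sec:asy}

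\subsection{Uniform validity}

\begin{hp}\label{ass:iid}
The observations are i.i.d.\ and follow \eqref{eq:selection}, with
$y(0),y(1)\in[0,1]$. The vector $Z$ has a density $f$ on $[0,1]^d$ with
$\Lambda^{-1}\le f\le\Lambda$.
\end{hp}

\begin{hp}\label{ass:pi}
$|\Pi|_s\le L$.
\end{hp}

\begin{hp}\label{ass:m}
$|m(u)-m(u')|\le M|u-u'|^t$ for all $u\ne u'$ in $[0,1]$.
\end{hp}

\begin{hp}\label{ass:w}
$\mu$ is a symmetric probability measure on $\mathbb R^d$, and the origin is
interior to its support.
\end{hp}

Let $\cP$ be the class of models that satisfy Assumptions
\ref{ass:iid}--\ref{ass:m}. The density $f$ is unknown and need not be smooth.
Assumption \ref{ass:w} is maintained throughout.

\begin{theor}\label{th:level}
For every $n\ge6$, $\alpha\in(0,1)$, and $P\in\cP$,
\[
P[\theta\in\CI]\ge1-\alpha .
\]
In particular, $\CI$ is causal at level $\alpha$ over $\cP$.
\end{theor}

For the corrected HICM test, the target is $\theta_0=m(\E D)$, the marginal
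effect at the average treatment rate. Let
$\epsilon_i=y_i-\theta_0D_i-\E(y_i-\theta_0D_i|Z_i)$.

\begin{theor}\label{th:hicm}
(i) Let $\cP'\subset\cP$ be a class on which
\begin{equation}\label{eq:pivot}
\limsup_{n\to\infty}\sup_{P\in\cP'}P\Big[\frac1n\sum_{i,l}
\lambda_i(\theta_0)\lambda_l(\theta_0)\epsilon_i\epsilon_l\,w(Z_i-Z_l)
>c_{1-\alpha}(Z)\Big]\le\alpha .
\end{equation}
Then $\liminf_{n}\inf_{P\in\cP'}P[\theta_0\in\CS_H]\ge1-\alpha$.

(ii) If $4st>d$, then $\widehat\Gamma=o_p(1)$ along every sequence in $\cP$ with
$\Var\Pi(Z)=O(1/n)$.
\end{theor}

Condition \eqref{eq:pivot} says that the critical value is valid for errors with
conditional mean zero. This is the property that HICM needs in the linear model,
and it is the subject of Theorem 3.1 of Antoine and Lavergne (2026). We take it
as a hypothesis, and none of our other results uses it.

\subsection{Optimal length}

We measure length at designs where a user of the linear model would be right.

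\begin{hp}\label{ass:ref}
The density $f$ is fixed and satisfies Assumption \ref{ass:iid}. The function $C$
is fixed, nonconstant, and infinitely differentiable on $[0,1]^d$, with
$|C|\le1$. The number $r_0\in(0,1/4]$ satisfies $r_0|C|_s\le L/2$. For
$r\in(0,r_0]$, the reference design $P_r$ has first stage $1/2+rC$ and binary
potential outcomes with
\[
\E[y(0)|U=u]=m_0(u),\qquad \E[y(1)|U=u]=m_1(u)=m_0(u)+\beta .
\]
Here $|\beta|\le1/16$, and $m_0$ takes values in $[3/8,5/8]$ and is constant on
$[1/4,3/4]$.
\end{hp}

Each $P_r$ belongs to $\cP$ and satisfies \eqref{eq:linear}. The treatment can
be endogenous, since $m_0$ can vary outside $[1/4,3/4]$. The numerical bounds
keep probabilities away from zero and one. Weak, semi-strong, and strong
identification correspond to $r\asymp n^{-1/2}$, $n^{-1/2}\ll r\ll1$, and fixed
$r$.

\begin{theor}\label{th:upper}
Under Assumption \ref{ass:ref}, for every sequence $r_n\in(0,r_0]$,
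\[
\sup_{b\in\CI}|b-\beta|=O_p\big(\min\{1,\rho_n(r_n)\}\big)\qquad\text{under }P_{r_n}.
\]
\end{theor}

\begin{theor}\label{th:lower}
Under Assumption \ref{ass:ref}, for every $\gamma>0$ there are $c>0$ and $n_1$,
depending only on $(\gamma,d,s,L,\Lambda,C)$, such that the following holds for
all $n\ge n_1$ and $r\in(0,r_0]$, with $\Delta=\min\{1/8,c\rho_n(r)\}$.
\begin{itemize}
\item[(i)] For each sign $\varsigma\in\{-1,1\}$ and each event $\mathcal E$
determined by the sample and any external randomization, there is $P\in\cP$ with
\[
\varsigma\,(m(u)-\beta)\ge\Delta\ \text{ for all }u,\qquad
P[\mathcal E]\ge P_r[\mathcal E]-\gamma .
\]
Under this $P$, $y(1)-y(0)$ is either zero or of the sign of $m(U)$.
\item[(ii)] If $\CS$ is causal at level $\alpha$ over $\cP$, then
\[
P_r\big[\CS\text{ meets both }(-\infty,\beta-\Delta]\text{ and }
[\beta+\Delta,\infty)\big]\ge1-2\alpha-2\gamma .
\]
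\end{itemize}
\end{theor}

For $\alpha<1/2$, Theorems \ref{th:level}, \ref{th:upper}, and \ref{th:lower}
show that $\min\{1,\rho_n(r)\}$ is the optimal order of length at each reference
design. As $c$ and $n_1$ do not depend on $\alpha$, the lower bound extends to
sets that satisfy \eqref{eq:causal} only asymptotically, uniformly over $\cP$.

For fixed $M>0$ and $4st<d$, there are four regimes. With
$\bar r=n^{-s/(2s(1-t)+d)}$, they are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
Strength & $r\le h^{1+t}$ & $h^{1+t}\le r\le h$ & $h\le r\le\bar r$ & $\bar r\le r\le r_0$\\
Optimal length & $1$ & $h^{1+t}/r$ & $n^{-1}r^{t-2-d/(2s)}$ & $1/(r\sqrt n)$\\
\hline
\end{tabular}
\end{center}
When $t=0$, the third entry equals $\sqrt K/(nr^2)$ with $K=r^{-d/s}$. This is
the inverse of the measure of strength that governs inference with $K$ weak
instruments, see Mikusheva and Sun (2022). Thus, even if the first stage is
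linear, a causal conclusion bears the cost of all the instruments needed to
approximate an arbitrary first stage in the class to accuracy $r$.

\subsection{Power of tests on the sign of the effect}

Consider the hypothesis that nobody gains from treatment,
$H_0:y(1)\le y(0)$ almost surely. Define
\[
r_n^*=n^{-\min\{1/2,\ 2s(1+t)/(4s+d)\}} .
\]

\begin{corollary}\label{cor}
Let Assumption \ref{ass:ref} hold with fixed $\beta>0$ and fixed $M>0$.
\begin{itemize}
\item[(i)] The test that rejects $H_0$ when $\CI\subset(0,\infty)$ has level
$\alpha$ over $\cP$. Its power at $P_{r_n}$ tends to one if $r_n/r_n^*\to\infty$.
\item[(ii)] If $r_n/r_n^*\to0$, then for any events $\mathcal E_n$ there are
$P_n\in\cP$ that satisfy $H_0$, have $m\le-1/16$ everywhere, and are such that
$P_n[\mathcal E_n]\ge P_{r_n}[\mathcal E_n]-o(1)$. Hence any test of $H_0$ with
asymptotic level $\alpha$ uniformly over $\cP$ has asymptotic power at most
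$\alpha$ at $P_{r_n}$.
\item[(iii)] The ratio of $\min\{1,\rho_n(r)\}$ to its value for $M=0$ is bounded
over all $n$ and $r\in(0,r_0]$ if and only if $4st\ge d$.
\end{itemize}
\end{corollary}

To see what (ii) means for existing methods, let $4st<d$ and
$n^{-1/2}\ll r_n\ll r_n^*$. Take any confidence set for the linear model that,
under $P_{r_n}$, has asymptotic coverage $1-\alpha$ and shrinks to $\beta$. This
is the behavior that ICM procedures are designed to have. Then there are models
in $\cP$ in which nobody gains from treatment, and in which the set is nonempty
and contains only positive values with asymptotic probability at least
$1-\alpha$. A specification test that rejects when the set is empty, as the one
based on HICM does, gives no warning on that event.

Our last result shows that the bound in Assumption \ref{ass:pi} cannot be
dropped or replaced by qualitative smoothness. Let $\cP^\infty$ be the class of
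models that satisfy Assumptions \ref{ass:iid} and \ref{ass:m} and have an
infinitely differentiable first stage.

\begin{theor}\label{th:free}
There is $c>0$, depending only on $d$, with the following property. Let
Assumption \ref{ass:ref} hold, and let $M>0$, $r\le\min\{c,r_0\}$, and
$\Delta=\min\{1/8,cM/r\}$. For every $n$ and every $\CS$ that is causal at level
$\alpha$ over $\cP^\infty$,
\[
P_r\big[\CS\text{ meets both }(-\infty,\beta-\Delta]\text{ and }
[\beta+\Delta,\infty)\big]\ge1-2\alpha .
\]
\end{theor}

Here $\Delta$ does not depend on $n$, while the concentration parameter is of
order $n$ for fixed $r$.

\section{Concluding remarks}\label{sec:concl}

We have found the cost of giving a causal meaning to identification-robust
inference with a nonparametric first stage. Whether there is a cost in rates
depends on the product of two smoothness indices, one for selection and one for
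effects. If $4st\ge d$, there is none. If $4st<d$, the power that the linear
model delivers just above the $n^{-1/2}$ scale rests on its restriction on
effects, and no choice of statistic or of convex average recovers it.

Our results have limits. They give orders of magnitude, not sharp constants. The
constants in our interval were chosen for simple proofs, and we have not studied
it numerically. Optimality is established at the reference designs of Assumption
\ref{ass:ref}, and not uniformly over the shape of the first stage. Control
variables, nonbinary treatments, and shape restrictions on the first stage are
not covered.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anderson, T.W., and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.
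\item Andrews, I., J.H. Stock, and L. Sun (2019). Weak instruments in instrumental variables regression: theory and practice. \emph{Annu. Rev. Econ.} 11, 727--753.
\item Angrist, J.D., G.W. Imbens, and D.B. Rubin (1996). Identification of causal effects using instrumental variables. \emph{J. Amer. Statist. Assoc.} 91, 444--455.
\item Antoine, B., and P. Lavergne (2023). Identification-robust nonparametric inference in a linear IV model. \emph{J. Econometrics} 235, 1--24.
\item Antoine, B., and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.
\item Barber, R.F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Statist.} 14, 3487--3524.
\item Bickel, P.J., and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
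\item Bierens, H.J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.
\item Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.
\item Chen, J., D.L. Chen, and G. Lewis (2020). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.
\item Ding, R., and L. Yap (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.
\item Evdokimov, K., and M. Koles\'ar (2018). Inference in instrumental variable regression analysis with heterogeneous treatment effects. Working paper.
\item Guerre, E., and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18, 1139--1171.
\item Heckman, J.J., S. Urzua, and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. \emph{Rev. Econ. Statist.} 88, 389--432.
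\item Heckman, J.J., and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\item Imbens, G.W., and J.D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\item Ingster, Y.I., and I.A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Koles\'ar, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.
\item Last, G., and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Low, M.G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Mikusheva, A., and L. Sun (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89, 2663--2686.
\item Moreira, M.J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.
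\item Noack, C., and C. Rothe (2024). Bias-aware inference in fuzzy regression discontinuity designs. \emph{Econometrica} 92, 687--711.
\item Ren, M. (2026). Extrapolating LATE with weak IVs. arXiv:2512.23854.
\item Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.
\item Robins, J., and A. van der Vaart (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.
\item Shah, R.D., and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\item Staiger, D., and J.H. Stock (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65, 557--586.
\item Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.
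\item Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. \emph{Econometrica} 70, 331--341.
\item Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
\item Zhu, Y. (2021). Phase transition of the monotonicity assumption in learning local average treatment effects. arXiv:2103.13369.
\end{list}
\normalsize

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

We write $x_+=\max\{x,0\}$, and $c$ denotes positive constants that may change
from line to line. We often use the identity
\begin{equation}\label{eq:h}
h^{2+d/(2s)}=1/n .
\end{equation}

\subsection{A preliminary result}

\begin{lem}\label{lem:ball}
Let Assumptions \ref{ass:iid} and \ref{ass:pi} hold and $n\ge6$. Let $\Pi_j$ be
the orthogonal projection of $\Pi$ on $\cV_j$ in $L^2(f\,dz)$. Let $g\in\cV_j$ be
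nonrandom with $\|g-1/2\|_\infty\le1$, and put $e=\Pi_j-g$. Then
\begin{itemize}
\item[(i)] $\|\Pi-\Pi_j\|_\infty\le(1+c_k\Lambda)\inf_{q\in\cV_j}\|\Pi-q\|_\infty\le L_12^{-js}$;
\item[(ii)] $P\big[\int e^2f\le\widehat E(g,j,\delta)\big]\ge1-\delta$;
\item[(iii)] $\E\,\widehat E(g,j,\delta)\le c\,\big[\|\Pi-g\|_2^2+\sqrt{J_j}/(\delta n)\big]$,
where $c$ depends only on $\Lambda$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The projection acts separately on each dyadic cube $Q$. The density of $Z$
given $Z\in Q$, relative to the uniform law on $Q$, is at least $\Lambda^{-2}$.
So a polynomial $q$ of degree less than $k$ satisfies
$\sup_Q|q|\le c_k\Lambda\,\E[q^2(Z)|Z\in Q]^{1/2}$. The projection therefore has
norm at most $c_k\Lambda$ for $\|\cdot\|_\infty$, which gives the first
inequality. On $Q$, the Taylor polynomial of degree $k'=\lceil s\rceil-1$ is
within $(d^{k'}/k'!)L2^{-js}\le\exp(d)L2^{-js}$ of $\Pi$. This gives the second.

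(ii) Write $\cK_j$ also for the projection operator and $\widehat T$ for
$\widehat T(g,j)$. Since $\cK_j[(\Pi-\Pi_j)f]=0$,
\[
\vartheta:=\E\,\widehat T=\|\cK_j[(\Pi-g)f]\|_2^2=\|\cK_j[ef]\|_2^2 .
\]
As $e\in\cV_j$, we have
$\int e^2f=\int e\,\cK_j[ef]\le\vartheta^{1/2}(\Lambda\int e^2f)^{1/2}$. Hence
$\int e^2f\le\Lambda\vartheta$.

Because $|D-g(Z)|\le2$, the conditional expectation of the kernel of the
$U$-statistic $\widehat T$ given one observation has second moment at most
$4\Lambda\vartheta$. The kernel itself has second moment at most
$16\Lambda^2\iint\cK_j^2=16\Lambda^2J_j$. Hoeffding's variance formula yields
\begin{equation}\label{eq:sd}
(\Var\widehat T)^{1/2}\le4(\Lambda\vartheta/n_0)^{1/2}+8\Lambda\sqrt{J_j}/n_0 .
\end{equation}
By Chebyshev's inequality, with probability at least $1-\delta$,
\[
\vartheta\le\widehat T+\delta^{-1/2}(\Var\widehat T)^{1/2}
\le\widehat T+\frac\vartheta2+\frac{8\Lambda}{\delta n_0}
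+\frac{8\Lambda\sqrt{J_j}}{\delta n_0}.
\]
On this event $\Lambda\vartheta\le\widehat E(g,j,\delta)$.

(iii) By \eqref{eq:sd}, $\E\,\widehat T_+\le2\vartheta+12\Lambda\sqrt{J_j}/n_0$.
Moreover $\vartheta\le\Lambda^2\|\Pi-g\|_2^2$ and $n_0\ge n/4$.
\end{proof}

\subsection{Proof of Theorem \ref{th:level}}

Condition on $I_1$ and $I_2$. Since $|\theta|\le1$, we may assume $\tau>0$. Let
$\delta_y$ and $\delta_D$ be the population differences in means between $\cA_+$
and $\cA_-$, and let $e=\Pi_{j_1}-\widehat\Pi$.

\begin{lem}\label{lem:bias}
If $\int e^2f\le\widehat E(\widehat\Pi,j_1,\alpha/2)$, then
$|\delta_y-\theta\delta_D|\le\widehat B$.
\end{lem}

\begin{proof}
Put $p_\pm=\Pi(Z_\pm)$, and
\[
R=\E e^2(Z_+)+\E e^2(Z_-),\qquad S^2=\E(p_+-u_0)^2+\E(p_--u_0)^2 .
\]
The regions are disjoint and each has probability at least $v/\Lambda$. So any
function $g$ satisfies
\[
\E g^2(Z_+)+\E g^2(Z_-)\le(\Lambda/v)\int g^2f\le(\Lambda^2/v)\|g\|_2^2 .
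\]
It follows that $R\le\widehat R$. Now write
\begin{equation}\label{eq:dec}
\Pi-u_0=(\widehat\Pi-u_0)+e+(\Pi-\Pi_{j_1}),
\end{equation}
where $\|\Pi-\Pi_{j_1}\|_\infty\le\tau\vee h$ by Lemma \ref{lem:ball}(i).
Minkowski's inequality gives $S\le\widehat S$.

\emph{Compliers and defiers.} Define two measures on $[0,1]$ by
\[
\nu_c(du)=P[p_-<u\le p_+]\,du,\qquad \nu_d(du)=P[p_+<u\le p_-]\,du .
\]
By \eqref{eq:rf}, $\delta_D=\int d(\nu_c-\nu_d)$ and
$\delta_y=\int m\,d(\nu_c-\nu_d)$. Let $(\nu_1,\nu_2)$ equal $(\nu_c,\nu_d)$ if
$\delta_D\ge0$ and $(\nu_d,\nu_c)$ otherwise. Their masses satisfy
$\pi_1\ge\pi_2$. If $\pi_1=0$, then $\delta_y=\delta_D=0$ and we are done.
Otherwise $\theta=\pi_1^{-1}\int m\,d\nu_1$. Let
$\zeta_i=\int|u-u_0|^t\,\nu_i(du)$. Assumption \ref{ass:m} and the inequality
$|u-u'|^t\le|u-u_0|^t+|u'-u_0|^t$ give
\begin{equation}\label{eq:bias}
|\delta_y-\theta\delta_D|=\Big|\int(m-\theta)\,d\nu_2\Big|
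\le M\Big(\zeta_2+\frac{\pi_2}{\pi_1}\zeta_1\Big).
\end{equation}
By H\"older's inequality,
\begin{equation}\label{eq:zeta}
\zeta_1+\zeta_2=\E\Big|\int_{p_-}^{p_+}|u-u_0|^t\,du\Big|
\le\E|p_+-u_0|^{1+t}+\E|p_--u_0|^{1+t}\le2\widehat S^{1+t}.
\end{equation}
Thus $|\delta_y-\theta\delta_D|\le2M\widehat S^{1+t}$. This proves the lemma if
$\tau<h$ or $\widehat R>\tau^2/2$.

\emph{Few defiers.} Suppose now that $\tau\ge h$ and $\widehat R\le\tau^2/2$. By
\eqref{eq:dec},
\begin{equation}\label{eq:gap}
\pm(\Pi-u_0)\ge\tau-|e|\qquad\text{on }\cA_\pm .
\end{equation}
Hence $\delta_D\ge2\tau-(2R)^{1/2}\ge\tau$, so that $\nu_2=\nu_d$ and
$\pi_1\ge\tau$. The interval $(p_+,p_-]$ is contained in
$(p_+,u_0]\cup(u_0,p_-]$. For $l\in\{0,t\}$, it follows from \eqref{eq:gap} and
$(|e|-\tau)_+^{1+l}\le\tau^{l-1}e^2$ that
\[
\int|u-u_0|^l\,\nu_d(du)\le\E(u_0-p_+)_+^{1+l}+\E(p_--u_0)_+^{1+l}\le\tau^{l-1}R .
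\]
So $\pi_2/\pi_1\le\widehat R/\tau^2$. Since $\tau\le\widehat S$, we also have
$\zeta_2\le\widehat S^{1+t}\widehat R/\tau^2$. With \eqref{eq:bias} and
\eqref{eq:zeta}, we obtain
$|\delta_y-\theta\delta_D|\le3M\widehat S^{1+t}\widehat R/\tau^2\le\widehat B$.
\end{proof}

As $\widehat\Pi\in\cV_{j_0}\subset\cV_{j_1}$, Lemma \ref{lem:ball}(ii) shows that
the hypothesis of Lemma \ref{lem:bias} fails with probability at most $\alpha/2$.
Next, condition also on which observations of $I_3$ fall in each region, and
suppose $n_\pm>0$. The variables $y_i-\theta D_i$ are independent and lie in an
interval of length at most 2. By Hoeffding's inequality,
\[
P\big[|\widehat\delta_y-\theta\widehat\delta_D-(\delta_y-\theta\delta_D)|>\widehat q\,\big]
\le2\exp\Big(-\frac{\widehat q^{\,2}}{2(1/n_++1/n_-)}\Big)=\frac\alpha2 .
\]
Outside these two events, $\theta\in\CI$. \qed

\subsection{Proof of Theorem \ref{th:hicm}}

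(i) By \eqref{eq:rf}, $\E(y-\theta_0D|Z)=a+W(Z)$ for a constant $a$, where
\[
W(z)=\int_{\E D}^{\Pi(z)}(m(u)-\theta_0)\,du,\qquad |W(z)|\le M|\Pi(z)-\E D|^{1+t}.
\]
Let $\sigma^2=\Var\Pi(Z)$. By Jensen's and Markov's inequalities,
$n^{-1}\sum_i|W(Z_i)|\le M\sigma^{1+t}\log n$ with probability at least
$1-1/\log n$. By Lemma \ref{lem:ball}(i)--(ii), applied conditionally on $I_2$,
\[
\sigma\le\Big(\int(\Pi-\bar g)^2f\Big)^{1/2}\le\widehat E(\bar g,j_2,1/\log n)^{1/2}+h
\]
with probability at least $1-1/\log n$. When both events occur, the triangle
inequality in $L^2(\mu)$ gives
\[
\HICM(\theta_0)^{1/2}\le
\Big\|n^{-1/2}\sum_i\lambda_i(\theta_0)\epsilon_i\exp(\mathrm{i}\xi'Z_i)\Big\|_{L^2(\mu)}
+\widehat\Gamma .
\]
The square of the norm is the quadratic form in \eqref{eq:pivot}, which proves
(i).

(ii) We have $\|\Pi-\bar g\|_2^2=O_p(1/n)$ and $J_{j_2}\le ch^{-d/s}$. Lemma
\ref{lem:ball}(iii) and \eqref{eq:h} give
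$\widehat E(\bar g,j_2,1/\log n)=O_p(h^2\log n)$. Therefore
$\widehat\Gamma=O_p(\sqrt n\,h^{1+t}\log^2n)$. The conclusion follows from
\begin{equation}\label{eq:threshold}
\sqrt n\,h^{1+t}=n^{(d-4st)/(8s+2d)} .
\end{equation}
\qed

\subsection{Proof of Theorem \ref{th:upper}}

Write $r=r_n$. By passing to subsequences, we may assume that $nr^2$ is either
bounded or tends to infinity. In the first case $\rho_n(r)$ is bounded away from
zero, and the claim holds because $\CI\subset[-1,1]$. Assume from now on that
$nr^2\to\infty$.

\emph{Strength.} Let $\gamma_C$ be the $L^2(\mu)$ norm of
$\xi\mapsto\Cov(C(Z),\exp(\mathrm{i}\xi'Z))$. This function is the Fourier
transform of $(C-\E C(Z))f$, which is nonzero and compactly supported. It is thus
analytic and cannot vanish on an open set, so $\gamma_C>0$, as in Bierens (1982).
Now $\widehat r$ is the $L^2(\mu)$ norm of the sample covariance of $D$ and
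$\exp(\mathrm{i}\xi'Z)$, and both variables are bounded. Hence
$\widehat r=r\gamma_C+O_p(n^{-1/2})$. With probability tending to one,
$K_0=2^{j_0d}$ therefore lies between two constant multiples of $(nr^2)^{1/3}$.
We condition on $I_1$ and work on this event.

\emph{The fitted first stage.} Let $\psi$ be a vector of basis functions of
$\cV_{j_0}$, orthonormal in $L^2(f\,dz)$. Every $q\in\cV_{j_0}$ satisfies
$\|q\|_\infty^2\le c_k^2\Lambda K_0\int q^2f$, so $\sup_z\|\psi(z)\|^2\le cK_0$.
Since $C$ is smooth and $k\ge d$, the first inequality of Lemma
\ref{lem:ball}(i) gives $\|\Pi-\Pi_{j_0}\|_\infty\le cr2^{-j_0k}\le cr/K_0$.

The sample Gram matrix of $\psi$ on $I_2$ differs from the identity by a matrix
whose expected squared Frobenius norm is at most $cK_0^2/n\to0$. The sample mean
of $\psi(Z)(D-\Pi_{j_0}(Z))$ is centered, with expected squared norm at most
$cK_0/n$. So the least squares fit is unique with probability tending to one, and
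its coefficients differ from those of $\Pi_{j_0}$ by $O_p((K_0/n)^{1/2})$. Its
uniform distance to $\Pi$ is $O_p(K_0/\sqrt n+r/K_0)=o_p(1)$, so it is retained
in Step 2 with probability tending to one. We obtain
\begin{equation}\label{eq:pilot}
\|\widehat\Pi-\Pi\|_2^2=O_p\Big(\frac{K_0}n+\frac{r^2}{K_0^2}\Big)
=O_p\Big(\frac{(nr^2)^{1/3}}n\Big)=O_p\Big(\frac r{\sqrt n}\Big)=o_p(r^2).
\end{equation}

\emph{The regions.} By \eqref{eq:pilot}, $(\widehat\Pi-u_0)/r$ converges in
probability to $C-\int C$ in $L^2$. Thus $\tau/r$ converges in probability to a
positive constant. By \eqref{eq:volume}, $v$ exceeds a positive constant with
probability tending to one, and so do $n_\pm/n$. Under $P_r$ we have
$\delta_y=\beta\delta_D$, so
\[
\widehat q+|\widehat\delta_y-\beta\widehat\delta_D|+|\widehat\delta_D-\delta_D|=O_p(n^{-1/2}).
\]
Also $\delta_D\ge4\tau-o_p(r)$ by \eqref{eq:pilot}. Hence
$1/|\widehat\delta_D|=O_p(1/r)$, and
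\begin{equation}\label{eq:length}
\sup_{b\in\CI}|b-\beta|=O_p\big((n^{-1/2}+\widehat B)/r\big).
\end{equation}

\emph{The bias bound.} Put $x=r\vee h$. The definition of $j_1$ gives
$J_{j_1}=O_p(K_0+x^{-d/s})$. By Lemma \ref{lem:ball}(iii) and \eqref{eq:pilot},
\[
\widehat R=O_p\big(r/\sqrt n+n^{-1}x^{-d/(2s)}\big).
\]
This is $O_p(x^2)$ by \eqref{eq:h}, so $\widehat S=O_p(x)$.

On the event $\tau<h$, we have $x=O_p(h)$. By \eqref{eq:h},
$\widehat B=O_p(Mh^{1+t})=O_p(Mn^{-1}x^{t-1-d/(2s)})$ on this event. On the event
$\tau\ge h$, we have $x=O_p(\tau)$, and
\[
\widehat B=O_p(Mx^{t-1}\widehat R)=O_p\big(n^{-1/2}+Mn^{-1}x^{t-1-d/(2s)}\big),
\]
because $rx^{t-1}\le1$ and $M\le2$. Substituting in \eqref{eq:length} gives the
bound $O_p(\rho_n(r))$, and the bound $O_p(1)$ is trivial. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We build a random model with heterogeneous effects whose average is exactly the
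reference design. We then show that $n$ observations cannot detect the
randomness, and finally choose the parameters. In this section $\Pi=1/2+rC$.
Under $P_r$, each of the four values of $(y,D)$ has conditional probability at
least $(1/4)(5/16)>1/16$ given $Z$.

\subsubsection{A hidden first stage}

\begin{lem}\label{lem:hidden}
There are $\eta\in(0,1/4]$ and $c_0>0$, depending only on $d$, with the following
property. Let Assumption \ref{ass:ref} hold, and let $\varsigma\in\{-1,1\}$,
$r/\eta\le H\le1/8$, $\varepsilon\in(0,1]$, $1/\ell\in\{1,2,\dots\}$, and
\[
0<\Delta\le\min\{1/8,\ c_0M\varepsilon H^{1+t}/r\}.
\]
There is a random model $P_\omega$ such that:
\begin{itemize}
\item[(a)] Every realization satisfies Assumptions \ref{ass:iid} and \ref{ass:m}
and has $\varsigma(m-\beta)\ge\Delta$ everywhere. Under it, $y(1)-y(0)$ is zero
or of the sign of $m(U)$.
\item[(b)] Its first stage $\Pi_\omega$ is infinitely differentiable, and
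$|\Pi_\omega-\Pi|_s\le c_1H\ell^{-s}$, where $c_1$ depends only on $(d,s,C)$.
\item[(c)] If $nH^2\ell^d\le\bar c$, the laws of the observed sample satisfy
\[
1+\chi^2\big(\E_\omega P_\omega^{\otimes n},P_r^{\otimes n}\big)
\le\exp\big(c_2n^2H^4\ell^d\varepsilon^2\big),
\]
where $c_2$ depends only on $(\bar c,d,\Lambda)$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{The random field.} Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with support in
$(-1/2,1/2)^d$ and $\chi(0)=1$. Take a Poisson process on $\mathbb R^d$ with
intensity $\varepsilon\ell^{-d}$, and mark its points with independent symmetric
signs. Keep only the points that have no other point within distance $\ell$,
which gives Mat\'ern's hard-core process. With $(x_i,\sigma_i)$ the retained
points and their signs, let
\[
\omega(z)=\sum_i\sigma_i\,\chi\big((z-x_i)/\ell\big).
\]
The terms have disjoint supports. So $|\omega|\le1$, and the derivatives of
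$\omega$ of order $j$ are bounded by a nonrandom multiple of $\ell^{-j}$.

For a Poisson process $X$ of intensity $\lambda$, the Mecke equation states that
$\E\sum_{x\in X}g(x,X\setminus\{x\})=\lambda\int\E g(x,X)\,dx$ for measurable
$g\ge0$, see Last and Penrose (2017, Theorem 4.1). The probability that $X$ has
no point within distance $\ell$ of a given $x$ is $\exp(-2^d\varepsilon)$. Put
$\varepsilon'=\varepsilon\exp(-2^d\varepsilon)$. Then, for every $z$ and every
continuous $F$ with $F(0)=0$,
\begin{equation}\label{eq:mecke}
\E_\omega F(\omega(z))=\frac{\varepsilon'}2\int\big[F(\chi(x))+F(-\chi(x))\big]\,dx .
\end{equation}
In particular $\E_\omega\omega(z)=0$ and
$\E_\omega\omega^2(z)\le\E_\omega|\omega(z)|\le\varepsilon$. We use a stationary
field because bumps on a fixed grid would leave a detectable periodic trace in
the mean outcome.

\emph{The amplitude.} Fix a smooth $\varphi$ that vanishes on $(-\infty,1/4]$,
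with $0<\varphi'\le1$ on $(1/4,\infty)$ and $0\le\varphi''\le1$. Let
\[
\Phi(p,A)=\frac12\int_{(-1/2,1/2)^d}\varphi\big(p+A\chi(x)\big)\,dx,
\qquad \Phi_0=\Phi(0,1)\le\frac12 .
\]
The function $\Phi$ is smooth and $\partial_A\Phi(0,1)>0$. By the implicit
function theorem, there are $\eta\in(0,1/4]$ and a smooth function $\Psi$ on a
neighborhood of $[-\eta,\eta]^2$, with values in $[1/2,3/2]$, such that
$\Phi(p,\Psi(p,q))=\Phi_0+q$. Define
\[
A(z)=\Psi\big(rC(z)/H,\,-\eta C(z)\big),\qquad
\Pi_\omega(z)=\Pi(z)+HA(z)\,\omega(z).
\]
Then $|\Pi_\omega-1/2|\le2H\le1/4$. Since $r/H\le\eta$, each derivative of $A$ is
bounded by a constant that depends only on $d$, $C$, and its order. The
derivatives of $A\omega$ of order $j$ are therefore bounded by $c\ell^{-j}$. With
$k'=\lceil s\rceil-1$, a derivative of order $k'$ varies between $z$ and $z'$ by
at most
\[
c\,\ell^{-k'}\min\{1,|z-z'|/\ell\}\le c\,\ell^{-s}|z-z'|^{s-k'} .
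\]
This proves (b).

\emph{The effects.} Set $c_0=\eta\exp(-2^d)/32$, and
\[
\kappa=\frac{\Delta r}{\eta\varepsilon'H^{1+t}},\qquad
N(u)=\kappa H^{1+t}\varphi\Big(\frac{u-1/2}H\Big),\qquad
a_0=\kappa\varepsilon'H^{1+t}\Phi_0 .
\]
Then $\kappa\le M/32\le1/16$ and $a_0\le1/32$. The function $N$ vanishes on
$[0,1/2]$, $0\le N'\le\kappa$, and
\begin{equation}\label{eq:Nholder}
|N'(u)-N'(u')|\le\kappa H^t\min\{1,|u-u'|/H\}\le M|u-u'|^t .
\end{equation}
Since $rC(z)/H\le1/4$, we have $N(\Pi(z))=0$, and $N(\Pi_\omega(z))=0$ whenever
$\omega(z)\le0$. So \eqref{eq:mecke} and the definition of $A$ give, for every
$z$,
\begin{equation}\label{eq:key}
\E_\omega N(\Pi_\omega(z))=\kappa\varepsilon'H^{1+t}\big(\Phi_0-\eta C(z)\big)
=a_0-\Delta rC(z).
\end{equation}
Define
\begin{equation}\label{eq:mtilde}
(\widetilde m_0,\widetilde m_1)=
\begin{cases}
\big(m_0-\varsigma(2\Delta+4a_0),\ m_1-\varsigma(\Delta+4a_0)\big)&\text{on }[0,1/4),\\
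\big(m_0,\ m_1+\varsigma(\Delta+N')\big)&\text{on }[1/4,1].
\end{cases}
\end{equation}
Both functions take values in $[0,1]$, because $m_0\in[3/8,5/8]$,
$m_1\in[5/16,11/16]$, $\Delta\le1/8$, and $4a_0\le1/8$. Under $P_\omega$, let $Z$
have density $f$, let the first stage be $\Pi_\omega$, and let
$y(j)=\ind\{V\le\widetilde m_j(U)\}$, where $V$ is uniform and independent of
$(U,Z)$. The MTE is $\beta+\varsigma(\Delta+N')$ on all of $[0,1]$. With
\eqref{eq:Nholder}, this proves (a).

\emph{Exact matching.} The functions $F_1(x)=\int_0^xm_1$ and
$F_0(x)=\int_x^1m_0$ are affine on $[1/4,3/4]$, with slopes at most one in
absolute value. The law of $(y,D)$ given $Z=z$ under $P_\omega$ is determined by
\begin{align}
P_\omega[D=1|z]&=\Pi_\omega(z),\qquad P_\omega[y=1,D=0|z]=F_0(\Pi_\omega(z)),\nonumber\\
P_\omega[y=1,D=1|z]&=F_1(\Pi_\omega(z))
+\varsigma\big[\Delta(\Pi_\omega(z)-1/2)+N(\Pi_\omega(z))-a_0\big].\label{eq:cells}
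\end{align}
As $\E_\omega\Pi_\omega=\Pi$, \eqref{eq:key} shows that these three probabilities
average to $\Pi(z)$, $F_0(\Pi(z))$, and $F_1(\Pi(z))$, which are their values
under $P_r$. Let $1+g_\omega$ be the likelihood ratio of one observation
$(y,D,Z)$ under $P_\omega$ relative to $P_r$. We have shown that
$\E_\omega g_\omega=0$ pointwise. Moreover
$0\le N(\Pi_\omega)\le|\Pi_\omega-\Pi|\le3H|\omega|/2$. Subtracting from each
probability in \eqref{eq:cells} its average, we get
\begin{equation}\label{eq:g}
|g_\omega(y,D,z)|\le cH\big(|\omega(z)|+\varepsilon\big),\qquad
\E_\omega g_\omega^2(y,D,z)\le cH^2\varepsilon .
\end{equation}

\emph{Distance between the samples.} Let $\omega'$ be an independent copy of
$\omega$. Partition $[0,1]^d$ into $\ell^{-d}$ cubes $Q$ of side $\ell$, and put
$X_Q=n\int g_\omega g_{\omega'}\ind\{z\in Q\}\,dP_r$. Then
\[
1+\chi^2=\E\Big(1+\int g_\omega g_{\omega'}\,dP_r\Big)^n\le\E\exp\Big(\sum_QX_Q\Big).
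\]
From \eqref{eq:g}, the Cauchy--Schwarz inequality, and
$P_r[Z\in Q]\le\Lambda\ell^d$,
\[
\E X_Q=0,\qquad |X_Q|\le cnH^2\ell^d,\qquad \E X_Q^2\le cn^2H^4\ell^{2d}\varepsilon^2 .
\]
If $nH^2\ell^d\le\bar c$, the $X_Q$ are uniformly bounded, and so
$\E\exp(4^dX_Q)\le1+c\,\E X_Q^2$.

Each $X_Q$ depends only on the marked points of the two Poisson processes within
distance $3\ell/2$ of $Q$. Group the cubes into at most $4^d$ classes according
to their grid coordinates modulo 4. Distinct cubes of one class are at distance
at least $3\ell$, so the $X_Q$ of one class are independent. H\"older's
inequality across classes yields
\[
\E\exp\Big(\sum_QX_Q\Big)\le\prod_Q\big[\E\exp(4^dX_Q)\big]^{4^{-d}}
\le\exp\big(c_2n^2H^4\ell^d\varepsilon^2\big).
\]
This proves (c).
\end{proof}

\subsubsection{Main proof}

The total variation distance is at most $\frac12(\chi^2)^{1/2}$. Also, some
component of a mixture gives an event at least the probability that the mixture
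does. For (i), it is thus enough to find a mixture of models in $\cP$ with the
required effects and with $\chi^2\le4\gamma^2$. We do so for each term of
$\rho_n(r)$, and then use the mixture with the larger $\Delta$.

\emph{First term.} Keep the first stage $\Pi$, and define potential outcomes from
\eqref{eq:mtilde} as above, with $N=0$, $a_0=0$, and $\Delta\le1/8$. The MTE is
the constant $\beta+\varsigma\Delta$, so the model is in $\cP$. By
\eqref{eq:cells}, two of the four conditional probabilities change by
$\pm\Delta rC(z)$ and the others are unchanged. Thus
$1+\chi^2\le\exp(32n\Delta^2r^2)$. We can take
$\Delta=\min\{1/8,c/(r\sqrt n)\}$, with $c$ depending only on $\gamma$.

\emph{Second term.} Put $x=r\vee h$. If $x>n^{-s/(2s+d)}$, then
\[
Mn^{-1}x^{t-1-d/(2s)}\le2n^{-1/2}(nx^{2+d/s})^{-1/2}\le2n^{-1/2},
\]
and the first construction suffices. It also suffices if $M=0$. So let $M>0$ and
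$x\le n^{-s/(2s+d)}$. In Lemma \ref{lem:hidden}, choose
\[
H=\frac x\eta,\qquad
\frac1\ell=\Big\lfloor\Big(\frac L{2c_1H}\Big)^{1/s}\Big\rfloor,\qquad
\varepsilon=\frac{\varepsilon_0}{n\,x^{2+d/(2s)}},
\]
with $\varepsilon_0\in(0,1]$. By \eqref{eq:h}, $\varepsilon\le1$. For $n\ge n_1$
we have $H\le\min\{1/8,L/(2c_1)\}$, so these choices are admissible and
$\ell\le cx^{1/s}$. By (b), $|\Pi_\omega|_s\le L/2+L/2$, so every $P_\omega$ is in
$\cP$. Further,
\[
nH^2\ell^d\le cnx^{2+d/s}\le c,\qquad n^2H^4\ell^d\varepsilon^2\le c\,\varepsilon_0^2 .
\]
By (c), $\chi^2\le4\gamma^2$ for a small enough $\varepsilon_0$. Since $H\ge x$,
the lemma allows
\[
\Delta=\min\big\{1/8,\ c_0\varepsilon_0Mn^{-1}x^{t-1-d/(2s)}/r\big\}.
\]
This proves (i).

For (ii), apply (i) with $\varsigma=1$ to the event that $\CS$ misses
$[\beta+\Delta,\infty)$. Under the resulting $P$, this event has probability at
most $\alpha$ by \eqref{eq:causal}. Its probability under $P_r$ is therefore at
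most $\alpha+\gamma$. The same argument with $\varsigma=-1$ applies to
$(-\infty,\beta-\Delta]$, and a union bound completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Since $t-1-d/(2s)<0$, \eqref{eq:h} gives
\begin{equation}\label{eq:rho}
\rho_n(r)\le(n^{-1/2}+Mh^{1+t})/r,\qquad\text{with equality if }r\le h .
\end{equation}
For fixed $M>0$, the numerator is of the exact order of
$r_n^*=\max\{n^{-1/2},h^{1+t}\}$, and $r_n^*\le h$.

(i) Under $H_0$ we have $\theta\le0$, so the level follows from Theorem
\ref{th:level}. If $r_n/r_n^*\to\infty$, then $\rho_n(r_n)\to0$, and Theorem
\ref{th:upper} gives the power.

(ii) If $r_n/r_n^*\to0$, then $\rho_n(r_n)\to\infty$ by \eqref{eq:rho}. For each
$\gamma$, Theorem \ref{th:lower}(i) therefore applies with $\Delta=1/8$ for large
$n$. With $\varsigma=-1$ it gives $m\le\beta-1/8\le-1/16$, and hence $H_0$. Now
let $\gamma$ tend to zero slowly enough.

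(iii) If $4st\ge d$, then \eqref{eq:threshold} and \eqref{eq:rho} give
$\rho_n(r)\le3/(r\sqrt n)$. If $4st<d$, take $r=h^{1+t}$. Then $\rho_n(r)\ge M$,
while $1/(r\sqrt n)\to0$ by \eqref{eq:threshold}. \qed

\subsection{Proof of Theorem \ref{th:free}}

Let $c=\min\{\eta/8,c_0/64\}$. Apply Lemma \ref{lem:hidden} with $H=1/8$ and
$\varepsilon=1$. The stated $\Delta$ is admissible because $H^{1+t}\ge1/64$. For
every $\ell$, all the models $P_\omega$ are in $\cP^\infty$. For fixed $n$, part
(c) shows that $\chi^2\to0$ as $\ell\to0$. The proof of Theorem
\ref{th:lower}(ii) thus applies with every $\gamma>0$, and the result follows.
\qed

\end{document}
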